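# How Much Feedback Does the Kelly Bettor Need? An Exact Data-Rate Law for Lognormal Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kelly bettor who stops reacting to prices generally loses growth. We determine exactly how much information about past prices her holdings must carry to sustain a given growth rate. The market is a frictionless geometric Brownian motion with any number of assets and arbitrary constant drifts and correlations, and trading is long-only. If $\gamma$ is the rebalancing premium offered by her average weights, the least information rate at which she can collect $h<\gamma$ is $h^2/(\gamma-h)$. A linear feedback over a white Gaussian channel attains this rate. When information is priced, the premium is discounted by a factor $\theta$ which does not depend on the market. Holding one asset is then optimal exactly when the sufficient attractiveness inequality of Hsieh, Barmish and Gubner holds with exponent $\theta$. A one-sided version is proved for general i.i.d. returns with square-integrable logarithms. Finally, we return to betting frequency. For update schedules fixed in advance, shared randomness and orders of one byte on average, the required frequency equals the required information rate up to absolute constants. Orders of unlimited precision can lower it by at most a factor proportional to the number of risk factors.

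## I. INTRODUCTION

Kelly's criterion [1] calls for maximizing the expected logarithmic growth of wealth. With independent and identically distributed (i.i.d.) returns, this is done by keeping a constant fraction of wealth in each asset. Constant fractions require feedback, since every price move must be observed and offset by a trade.

Hsieh, Barmish and Gubner [2] asked what is lost if this loop is closed only once every $n$ steps, with the bet left to ride in between. They solved the even-money coin game. They also proved that nothing is lost when the return $X$ satisfies the *sufficient attractiveness inequality*
$$\mathbb E\left[\frac1{1+X}\right]\le 1 .$$
For the portfolio version, in which one asset is said to be *dominant*, see [3] and [4].

When this inequality fails, three questions arise. How much feedback does a given growth rate require, if every possible strategy is allowed? When is feedback worth its price? How often must the bettor then act? We answer them for geometric Brownian motion, measuring feedback by the rate $R$, in nats per unit time, at which the bettor's holdings acquire information about prices.

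The answer to the first question is simplest for cash and one stock. Let $\nu$ be the growth rate of the stock and $g^*_\infty$ the unrestricted Kelly growth rate. If neither asset is dominant, the least information rate which sustains growth $g\in[\max\{0,\nu\},g_\infty^*)$ is
$$R=\frac{g\,(g-\nu)}{g^*_\infty-g}.\tag{1}$$
This is the edge over cash, times the edge over the stock, divided by the shortfall from Kelly.

Theorem 1 gives the exact law for any number of correlated assets. Theorem 2 solves the problem in which information is priced, and Theorem 3 carries one direction over to general return distributions. Theorem 4 shows that the same law governs betting frequency when the update times are fixed in advance.

Earlier work on frequency in diffusion markets includes expansions for very short or very long waiting periods [5]–[7] and the reduction of fixed-cost rebalancing to optimal stopping [8]. The bounds here hold at every frequency. Earlier work on information and growth, such as [1], [9] and [10], values side information which *predicts* returns and treats rebalancing as free. In our market, past prices predict nothing. They are valuable only because they tell the bettor how her weights have drifted.

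**Connection with Control over Channels**: Our problem is a rate-cost problem in the sense of [11] and [12], and a rational inattention problem in the sense of [13]. Exact solutions are known for linear Gaussian plants with quadratic cost; see [11], [12], and [14] for the sampled Wiener process. For general nonlinear plants, [15] gives bounds in terms of an optimization of directed information. We know of no earlier solution for the Kelly loop, whose reward is not a quadratic function of the log prices.

Several ingredients are borrowed. The entropy accounting in Lemma 1 is in the tradition of [12] and [16]. Links between the rebalancing premium and Dirichlet laws appear, for other purposes, in [17] and [18]. The proof of Theorem 4 uses the channel simulation theorem of [19] and a greedy form of Maurey's sampling argument [20].

## II. PROBLEM FORMULATION

There are $m\ge2$ assets with prices $e^{S_i(t)}$, where
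$$S(t)=\nu t+\sigma B(t).\tag{2}$$
Here $\nu\in\mathbb R^m$, the process $B$ is a standard vector Brownian motion for a filtration $(\mathcal F_t)$, and $\sigma$ is any constant matrix, with rows $\sigma_i^T$. Cash is an asset with $\nu_i=0$ and $\sigma_i=0$. The *number of risk factors* is
$$d\doteq\dim\operatorname{span}\{\sigma_i-\sigma_j\}\le m-1 .$$

Let $\mathcal K$ be the unit simplex and put $A(K)\doteq\operatorname{diag}(K)-KK^T$. The *rebalancing premium*, or excess growth rate [21], of $K\in\mathcal K$ is
$$\gamma(K)\doteq\tfrac12\operatorname{tr}\big(\sigma^TA(K)\sigma\big)=\tfrac12\sum_iK_i|\sigma_i|^2-\tfrac12|\sigma^TK|^2\ge0 .$$
Since $\gamma$ is quadratic,
$$\gamma(\pi)=\gamma(K)+\nabla\gamma(K)^T(\pi-K)-\tfrac12|\sigma^T(\pi-K)|^2.\tag{3}$$

A *strategy* is a progressively measurable process $b(t)\in\mathcal K$, called the *basket*. It gives the proportions of the *numbers of shares* held, so letting the bet ride means keeping $b$ constant. The fractions of wealth are $\pi(t)=w(b(t),S(t))$, where
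$$w_i(b,x)\doteq\frac{b_ie^{x_i}}{\sum_jb_je^{x_j}} .$$
The Jacobian of $w$ in $x$ is $A(w)$, so $w$ is 1-Lipschitz in $x$. Every long-only self-financing strategy arises in this way.

By Itô's formula, the account value $V$ has expected logarithmic growth
$$g\doteq\limsup_{T\to\infty}\frac1T\mathbb E\log\frac{V(T)}{V(0)}=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big[\nu^T\pi+\gamma(\pi)\big]dt .$$
The Kelly growth rate is therefore $g^*_\infty\doteq\max_{K\in\mathcal K}\{\nu^TK+\gamma(K)\}$.

The *information rate* of a strategy is
$$\limsup_{T\to\infty}\frac1T\,I\big(S_{[0,T]};\,b_{[0,T]}\big),$$
where $I$ is mutual information in nats. We seek $g^*(R)$, the supremum of $g$ over all strategies with information rate at most $R$.

**Remarks**: Suppose an observer watches prices and instructs a broker over a channel of feedback capacity $R$. The broker computes the basket from what he receives and from any randomness shared in advance. By the data processing inequality, the information rate is at most $R$. Hence $g^*(R)$ limits every such design, whatever its code or trigger.

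The only free service is the conversion of the account from one basket to another at market prices. A broker who accepts the standing order "maintain the fractions $K$" has become the controller, and the limit then applies to his own view of prices.

We use standard facts on entropy [22], including the Donsker–Varadhan inequality
$$\mathbb E_P[\phi]\le D(P\|Q)+\log\mathbb E_Q[e^{\phi}].\tag{4}$$
If $P$ is a joint law and $Q$ is the product of its marginals, the relative entropy $D(P\|Q)$ is the mutual information.

## III. THE DATA-RATE THEOREM

For $R,\gamma\ge0$, let
$$h(R,\gamma)\doteq\tfrac12\Big(\sqrt{R^2+4R\gamma}-R\Big).$$
This is the nonnegative root of $h^2=R(\gamma-h)$.

**Theorem 1**: *For the market (2) and every $0\le R<\infty$,*
$$g^*(R)=\max_{K\in\mathcal K}\big\{\nu^TK+h(R,\gamma(K))\big\}.$$
*This growth rate is attained either by holding one asset or by the linear feedback (7) over a white Gaussian channel of capacity $R$.*

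The upper bound rests on a lemma which says that the uncertainty created by the market must, in the long run, be removed by feedback.

**Lemma 1**: *Let $S_k\in\mathbb R^m$ and $b_k\in\mathcal K$ be adapted to a filtration $(\mathcal F_k)$, with $S_k$ square-integrable. Suppose $S_{k+1}-S_k$ is a function of a random vector $G_k$ independent of $\mathcal F_k$. Let $\eta\sim\mathcal N(0,\epsilon I)$, with $\epsilon>0$, be independent of all of these. Then*
$$\sum_{k=0}^{N-1}I(G_k;\,S_{k+1}+\eta,\,b_k)\le I(S_0,\dots,S_N;\,b_0,\dots,b_N)+\frac m2\log\Big(1+\frac{\mathbb E|S_N|^2}{\epsilon}\Big).$$

**Proof**: Write $b^k=(b_0,\dots,b_k)$, and likewise $S^k$. With $\mathsf H$ denoting differential entropy, put
$$\alpha_k\doteq\mathsf H(S_k+\eta\mid b^k),\qquad\beta_k\doteq\mathsf H(S_{k+1}+\eta\mid b^k).$$
These numbers are at least $\mathsf H(\eta)$, and they are finite because second moments are finite. Since $G_k$ is independent of $(S_k,\eta,b^k)$,
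$$\beta_k-\alpha_k=I(G_k;S_{k+1}+\eta\mid b^k)=I(G_k;S_{k+1}+\eta,b^k)\ge I(G_k;S_{k+1}+\eta,b_k).$$
On the other hand,
$$\beta_k-\alpha_{k+1}=I(S_{k+1}+\eta;\,b_{k+1}\mid b^k)\le I(S^N,\eta;\,b_{k+1}\mid b^k).$$
By the chain rule, these last terms sum to at most $I(S^N,\eta;b^N)=I(S^N;b^N)$. Hence
$$\sum_k(\beta_k-\alpha_k)\le I(S^N;b^N)+\alpha_N-\alpha_0 .$$
Finally, $\alpha_N-\alpha_0\le\mathsf H(S_N+\eta)-\mathsf H(\eta)$, and the Gaussian maximum entropy bound gives the stated logarithm. $\square$

**Proof of Theorem 1**: We first bound an arbitrary strategy and then construct an optimal one.

*Step 1: A lower bound on information.* Take a strategy with information rate at most $R$. For $K\in\mathcal K$ and $s\ge0$, define
$$\Psi(\pi)\doteq2s\gamma(\pi)-\frac{s^2}2|\sigma^T(\pi-K)|^2 .$$
We claim that
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Psi(\pi(t))\,dt\le R.\tag{5}$$

Fix $\delta,\epsilon\in(0,1)$ and $t_0\in[0,\delta)$. Let $t_k=t_0+k\delta$ and $N=\lfloor T/\delta\rfloor-1$, so that $t_N\le T$. With $\eta$ as in Lemma 1, put
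$$G_k\doteq B(t_{k+1})-B(t_k),\qquad\tilde\pi_k\doteq w\big(b(t_k),S(t_{k+1})+\eta\big),\qquad y_k\doteq\sigma^T(\tilde\pi_k-K).$$
Under the product of the laws of $G_k$ and $y_k$, the variable $\exp(sG_k^Ty_k-s^2\delta|y_k|^2/2)$ has mean one. Thus (4) gives
$$I(G_k;y_k)\ge s\,\mathbb E[G_k^Ty_k]-\frac{s^2\delta}2\mathbb E|y_k|^2 .$$
Under the true law, $G_k$ is independent of $(b(t_k),S(t_k),\eta)$. Gaussian integration by parts yields
$$\mathbb E[G_k^Ty_k]=\delta\,\mathbb E\operatorname{tr}\big(\sigma^TA(\tilde\pi_k)\sigma\big)=2\delta\,\mathbb E\gamma(\tilde\pi_k).$$
Hence $I(G_k;y_k)\ge\delta\,\mathbb E\Psi(\tilde\pi_k)$. Since $y_k$ is a function of $(S(t_{k+1})+\eta,b(t_k))$, Lemma 1 gives, uniformly in $t_0$,
$$\delta\sum_{k<N}\mathbb E\Psi(\tilde\pi_k)\le I(S_{[0,T]};b_{[0,T]})+O(\log T).$$

Both $w$ and $\Psi$ are Lipschitz, so
$$\big|\mathbb E\Psi(\tilde\pi_k)-\mathbb E\Psi(\pi(t_k))\big|\le c\,(\sqrt\delta+\sqrt\epsilon),$$
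where $c$ depends only on the market and $s$. Averaging $\delta\sum_{k<N}\mathbb E\Psi(\pi(t_k))$ over $t_0\in[0,\delta)$ gives the integral over $[0,N\delta]$. Dividing by $T$, letting $T\to\infty$, and then letting $\delta,\epsilon\to0$ proves (5).

*Step 2: The upper bound on growth.* Choose horizons $T\to\infty$ along which the limit superior defining $g$ is attained. Passing to a subsequence, assume that the time averages of $\mathbb E\pi(t)$ and $\mathbb E\gamma(\pi(t))$ converge to some $K$ and $\bar h$. Then $g=\nu^TK+\bar h$.

By (3), the time average of $\frac12\mathbb E|\sigma^T(\pi-K)|^2$ converges to $\gamma(K)-\bar h$. So (5) reads
$$2s\bar h-s^2(\gamma(K)-\bar h)\le R\quad\text{for all }s\ge0 .$$
If $\bar h=\gamma(K)$, this forces $\bar h=0$. Otherwise we maximize over $s$. In both cases,
$$\bar h^{\,2}\le R\,(\gamma(K)-\bar h),\tag{6}$$
which says that $\bar h\le h(R,\gamma(K))$.

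*Step 3: An optimal feedback.* Fix $K\in\mathcal K$. If $R=0$ or $\gamma(K)=0$, then $h(R,\gamma(K))=0$, and holding the asset with the largest $\nu_i$ earns at least $\nu^TK$. Otherwise, discard the assets with $K_i=0$ and choose $s>0$ with
$$\frac{s^2}{s+1}\gamma(K)=R .$$

Let $B'$ be an independent copy of $B$. The observer sends the weight error through a white Gaussian channel with output $Y$, and the broker sets $b_i\propto e^{U_i}$, where
$$dY=s\,\sigma^T(\pi-K)\,dt+dB',\qquad dU=-\nu\,dt-\sigma\,dY.\tag{7}$$
We take $Y(0)=0$ and $U_i(0)=\log\pi_i(0)$. The initial weights $\pi(0)$ are drawn from the Dirichlet law with parameters $sK_i$, independently of $B$ and $B'$. The drift is bounded and Lipschitz, so (7) has a unique strong solution.

Put $Z=U+S$ and $u(z)\doteq s\big(\log\sum_ie^{z_i}-K^Tz\big)$. Then $\pi_i\propto e^{Z_i}$ and
$$dZ=-\sigma\sigma^T\nabla u(Z)\,dt+\sigma\,(dB-dB').$$
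Regard $Z$ modulo the vector $(1,\dots,1)$. It is a Langevin diffusion with generator $e^{u}\operatorname{div}(e^{-u}\sigma\sigma^T\nabla\,\cdot\,)$, so it preserves the density proportional to $e^{-u}$. If the noise is degenerate, apply this fact on each affine subspace to which the motion is confined.

Now $e^{-u}=\prod_i\pi_i^{sK_i}$ is, up to normalization, our Dirichlet density in log-ratio coordinates. Hence $\pi(t)$ has this law for all $t$, with mean $K$ and covariance $A(K)/(s+1)$. It follows from this and (3) that
$$\tfrac12\mathbb E|\sigma^T(\pi-K)|^2=\frac{\gamma(K)}{s+1},\qquad\mathbb E\gamma(\pi)=\frac{s\,\gamma(K)}{s+1}=h(R,\gamma(K)).$$
The growth rate is therefore $\nu^TK+h(R,\gamma(K))$.

It remains to bound the information. The basket is a function of $(U(0),Y)$, and $U(0)$ is independent of $S$. Thus, on $[0,T]$,
$$I(S;b)\le I(S;Y\mid U(0))\le I(S,U(0);Y).$$
The last term is at most the mean relative entropy of the law of $Y$ given $(S,U(0))$ with respect to Wiener measure. By Girsanov's theorem, that mean equals
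$$\frac{s^2}2\,\mathbb E\int_0^T|\sigma^T(\pi-K)|^2dt=RT .$$
The same computation shows that the total input power is $2R$, for which the channel has capacity $R$ [23]. $\square$

**Remarks**: Inequality (6) holds for every strategy, and Step 3 attains it for every $K$ with $\gamma(K)>0$. Thus $h^2/(\gamma-h)$ is the exact information rate needed for a premium $h$. For a given $\gamma$, it depends on neither the number of assets nor their correlations.

Since $g^*(0)=\max_i\nu_i$, no open-loop sequence of baskets beats the best single asset. Also, $h(R,\gamma)<\gamma$ whenever $\gamma>0$. So a finite rate yields full Kelly growth only if a single asset already does.

## IV. INFORMATION COSTS AND SUFFICIENT ATTRACTIVENESS

Suppose now that each nat costs $\lambda>0$ units of log wealth. The best net growth rate is
$$\Lambda(\lambda)\doteq\sup_{R\ge0}\{g^*(R)-\lambda R\}.$$
We pair each price $\lambda$ with a number $\theta\in(0,1)$ through
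$$\theta=\big(\sqrt{1+\lambda}-\sqrt\lambda\big)^2,\qquad\text{equivalently}\qquad\lambda=\frac{(1-\theta)^2}{4\theta}.\tag{8}$$
Let $X_i\doteq e^{S_i(1)}-1$ be the return on asset $i$ over one period.

**Definition**: Asset $j$ is *$\theta$-attractive* if
$$\mathbb E\left[\left(\frac{1+X_i}{1+X_j}\right)^{\theta}\right]\le1\quad\text{for all }i .$$

For one stock against cash, this reads $\mathbb E[(1+X)^{-\theta}]\le1$. At $\theta=1$, where information is free, it is the inequality of [2].

**Theorem 2**: *For the market (2), with $\lambda$ and $\theta$ related by (8),*
$$\Lambda(\lambda)=\max_{K\in\mathcal K}\big\{\nu^TK+\theta\gamma(K)\big\}.\tag{9}$$
*If $K$ is a maximizer, an optimal rate is $R=4\theta^2\gamma(K)/(1-\theta^2)$. Buying and holding asset $j$ is optimal if and only if that asset is $\theta$-attractive. Moreover, for all $R\ge0$,*
$$g^*(R)=\inf_{\lambda>0}\{\Lambda(\lambda)+\lambda R\}.\tag{10}$$

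**Proof**: The arithmetic-geometric mean inequality gives
$$\theta\gamma+\lambda R=\theta\Big(\gamma+\frac R4\Big)+\frac R{4\theta}-\frac R2\ \ge\ h(R,\gamma),$$
with equality when $R=4\theta^2\gamma/(1-\theta^2)$. Hence $\max_R\{h(R,\gamma)-\lambda R\}=\theta\gamma$. With Theorem 1, this proves (9) and the formula for the rate.

The same display shows that $h(R,\gamma)$ is the infimum of $\theta\gamma+\lambda R$ over $\theta\in(0,1)$. The function $\nu^TK+\theta\gamma(K)+\lambda R$ is concave in $K$ on a compact set and convex in $\theta$. The minimax theorem therefore gives (10).

By concavity, the vertex $e_j$ maximizes (9) exactly when the derivative toward every vertex $e_i$ is nonpositive:
$$\nu_i-\nu_j+\frac\theta2|\sigma_i-\sigma_j|^2\le0 .$$
The left side, multiplied by $\theta$, is the logarithm of the expectation in the Definition. $\square$

**Example: One Stock and Cash**: Let the stock have scalar parameters $\nu$ and $\sigma$ with $|\nu|<\sigma^2/2$, so that neither asset is dominant. For $\theta\ge2|\nu|/\sigma^2$, the optimal stock fraction in (9) and the optimal value are
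$$K=\frac12+\frac{\nu}{\theta\sigma^2},\qquad\Lambda=\frac\nu2+\frac{\theta\sigma^2}8+\frac{\nu^2}{2\theta\sigma^2}.$$
For smaller $\theta$, the value is $\max\{0,\nu\}$. The infimum in (10) corresponds to $\theta^2=(R+2\nu^2/\sigma^2)/(R+\sigma^2/2)$, and so
$$g^*(R)=\frac12\left[\nu-R+\sqrt{\Big(R+\frac{\sigma^2}2\Big)\Big(R+\frac{2\nu^2}{\sigma^2}\Big)}\right].$$
Solving for $R$ gives (1). For instance, take $\nu=0$ and an annual volatility of 20%. Then 99% of the Kelly growth requires $R\approx0.49$ nats, or about $0.71$ bits, per year.

The exponent $\theta$ also has meaning outside the lognormal model. In the next theorem time is discrete, as in [2]. The basket $b(k)$ is chosen before the return vector $X(k)$, which is independent of the past. Growth and information rate are defined as before, per step.

**Theorem 3**: *Let the return vectors $X(k)$ be i.i.d., with $X_i>-1$ and $\log(1+X_i)$ square-integrable. If asset $j$ is $\theta$-attractive for some $0<\theta\le1$, then every strategy with information rate at most $R<\infty$ satisfies*
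$$g\le\mathbb E\log(1+X_j)+\frac{1-\theta}\theta R .$$

**Proof**: Let $S_k$ be the vector of log prices and take $\eta$ as in Lemma 1. At stage $k$, put
$$\zeta_i\doteq\log\frac{1+X_i(k)}{1+X_j(k)},\qquad p\doteq w(b(k),S_k+\eta),\qquad q\doteq w(b(k),S_{k+1}+\eta).$$
The bettor's log return in excess of asset $j$ differs from $\log\sum_ip_ie^{\zeta_i}$ by at most $2|\eta|$. Since $q_i\propto p_ie^{\zeta_i}$, inequality (4) on the set of assets gives
$$\log\sum_ip_ie^{\zeta_i}=q^T\zeta-D(q\|p)\le(1-\theta)\,q^T\zeta+\log\sum_ip_ie^{\theta\zeta_i}.$$
The last term has nonpositive mean by Jensen's inequality, because $p$ is independent of $\zeta$ and $\mathbb Ee^{\theta\zeta_i}\le1$.

Next, $e^{\theta q^T\zeta}\le\sum_iq_ie^{\theta\zeta_i}$, and the right side has mean at most one under the product of the laws of $q$ and $\zeta$. So (4) gives
$$\theta\,\mathbb E[q^T\zeta]\le I(\zeta;q)\le I\big(X(k);\,S_{k+1}+\eta,\,b(k)\big).$$
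Now sum over $k<N$, apply Lemma 1, divide by $N$, and let $N\to\infty$ and then $\epsilon\to0$. $\square$

**Remarks**: At $\theta=1$, feedback is worthless, which is the conclusion of the Sufficiency Theorem in [2]. Theorem 3 bounds the value of each nat when that theorem narrowly fails to apply.

## V. RESULTS ON BETTING FREQUENCY

We return to the market (2) and to the bettor of [2], who trades only at scheduled times and lets the bet ride in between. The observer and the broker share an $\mathcal F_0$-measurable random *seed*.

A strategy is *scheduled* if its basket changes only at a locally finite set of update times determined by the seed. Its *frequency* is the limit superior of the expected number of updates per unit time. Let $\hat g(f)$ be the supremum of $g$ over scheduled strategies of frequency at most $f$.

A scheduled strategy uses *one-byte orders* if two further conditions hold:

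1. At each update, the observer sends one word of a binary prefix code. The code may depend on the seed and on earlier words. Given the schedule, each word has expected length at most eight bits.
2. The basket is a function of the seed and the words received so far.

Let $\hat g_8(f)$ be the corresponding supremum, so that $\hat g_8(f)\le\hat g(f)$.

**Theorem 4**: *For the market (2) and every $f>0$,*
$$g^*(f/250)\ \le\ \hat g_8(f)\ \le\ g^*(6f)\qquad\text{and}\qquad\hat g(f)\ \le\ g^*(2df).$$

We use the following result of Li and El Gamal [19, Section III]. Let $(W,W')$ be any pair of random vectors with finite mutual information of $J$ bits. An observer of $W$ who shares independent randomness with a receiver can send one prefix codeword from which the receiver generates $W'$ with exactly the prescribed joint law. The expected length is at most $J+\log_2(J+1)+5$ bits. For mutual information of at most one nat, this is less than eight bits.

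**Proof of Theorem 4**: For $\lambda>0$, let $\theta$ be given by (8), let $K$ maximize (9), and put $a_i\doteq\sigma_i-\sigma^TK$. Then $\sum_iK_ia_i=0$. Applying (3) at $\pi=e_i$ and using the first-order conditions for $K$, we obtain
$$\nu_i+\frac\theta2|a_i|^2\le\Lambda(\lambda),\quad\text{with equality if }K_i>0.\tag{11}$$

*Step 1: The upper bounds.* With one-byte orders, $I(S_{[0,T]};b_{[0,T]})$ is at most the entropy, given the seed, of the words sent by time $T$. The information rate is therefore at most $8f\log2<6f$. This gives $\hat g_8(f)\le g^*(6f)$.

For unrestricted orders, suppose weights $p\in\mathcal K$ ride for a time $t$. By (11),
$$\mathbb E\log\sum_ip_ie^{S_i(t)}\le t\Lambda(\lambda)+\mathbb E\log L(B(t)),\qquad L(x)\doteq\sum_ip_i\,e^{a_i^Tx-\theta t|a_i|^2/2}.$$
The function $L$ depends only on the projection of $x$ onto the $d$-dimensional span of the $a_i$. It has mean one under $\mathcal N(0,\theta tI_d)$. Hence (4) and $\log\theta\le\theta-1$ give
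$$\mathbb E\log L(B(t))\le D\big(\mathcal N(0,tI_d)\,\|\,\mathcal N(0,\theta tI_d)\big)=\frac d2\Big(\frac1\theta-1+\log\theta\Big)\le2d\lambda .$$
Apply this on each holding interval within $[0,T]$, conditionally on its past, and sum. We obtain $g\le\Lambda(\lambda)+2d\lambda f$ for every $\lambda$. By (10), $\hat g(f)\le g^*(2df)$.

*Step 2: Reduction of the lower bound.* It suffices to find, for each $\lambda>0$, a one-byte strategy whose growth $g'$ and frequency $f'$ exist as limits and satisfy
$$g'-\frac{\lambda f'}{250}\ge\Lambda(\lambda).\tag{12}$$
Indeed, the seed can select among finitely many such strategies. Let $\phi(f)\le\hat g_8(f)$ be the supremum of growth over these mixtures, with buy and hold included, at frequency at most $f$. The function $\phi$ is bounded, concave and nondecreasing, so it has a supergradient $\kappa\ge0$ at $f$.

If $\kappa>0$, take $\lambda=250\kappa$. Then
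$$\phi(f)\ge g'-\kappa f'+\kappa f\ge\Lambda(\lambda)+\lambda f/250\ge g^*(f/250).$$
If $\kappa=0$, then $\phi(f)=\sup\phi\ge\sup_\lambda\Lambda(\lambda)=g^*_\infty$.

*Step 3: A periodic one-byte strategy.* If $a_i=0$ for some $i$ with $K_i>0$, then holding that asset satisfies (12), by (11). Assume there is no such asset.

We divide the account into $N$ slots, each holding one asset with $K_i>0$. Repetition is allowed, and from now on $a_j$ denotes the vector of the asset in slot $j$. Since $\sum_iK_ia_i=0$, each new vector can be chosen to have nonpositive inner product with the sum of the earlier ones. Then
$$\Big|\sum_{j=1}^Na_j\Big|^2\le Q\doteq\sum_{j=1}^N|a_j|^2.\tag{13}$$
By (11), the log price in slot $j$ is $\Lambda(\lambda)t+K^T\sigma B(t)+\xi_j(t)$, where
$$\xi_j(t)\doteq a_j^TB(t)-\frac\theta2|a_j|^2t .$$

Slot $j$ holds a number of shares proportional to $e^{U_j}$. Its weight is then proportional to $e^{Z_j}$, where $Z\doteq U+\xi$. For a parameter $\tau>0$ to be chosen, the waiting period is $\Delta\doteq\tau/Q$, and the seed supplies $U(0)\sim\mathcal N(0,\frac\tau2I_N)$.

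Suppose a period starts with $Z\sim\mathcal N(0,\frac\tau2I_N)$. It ends at $W=Z+\xi'$, where $\xi'$ is an independent copy of $\xi(\Delta)$. We have
$$I(W;\xi')=\frac12\log\det\Big(I_N+\frac2\tau\operatorname{Cov}\xi'\Big)\le\frac{\Delta Q}\tau=1 .$$
Using [19] and a fresh part of the seed, the observer sends a one-byte order from which the broker generates $\hat\xi$, with $(W,\hat\xi)$ distributed as $(W,\xi')$. The broker replaces $U$ by $U-\hat\xi$. The next period starts at $W-\hat\xi$, which again has law $\mathcal N(0,\frac\tau2I_N)$.

Thus $f'=1/\Delta$ and $g'=\Lambda(\lambda)+\mathcal G/\Delta$, where
$$\mathcal G\doteq\mathbb E\log\sum_je^{Z_j+\xi'_j}-\mathbb E\log\sum_je^{Z_j}.$$
To prove (12), it remains to choose $N$ and $\tau$ so that $\mathcal G\ge\lambda/250$.

*Step 4: The case $\theta\le1/5$.* Take $N=2$ and $1+\tau=1/(16\theta^2)$. We use
$$\log(e^{z_1}+e^{z_2})=\frac{z_1+z_2}2+\log\Big(2\cosh\frac{z_1-z_2}2\Big).$$
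The first term contributes $-\theta\tau/4$ to $\mathcal G$. The variable $(Z_1-Z_2)/2$ is centered with variance $\tau/4$. By (13), $|a_1-a_2|^2\ge Q$, so adding $(\xi'_1-\xi'_2)/2$ raises the variance to at least $\tau/2$. The accompanying shift of the mean can only increase the expectation, since $\log\cosh$ is even and convex.

Let $\psi(v)\doteq\mathbb E\log\cosh(\sqrt v\,G)$, with $G$ standard normal. From $\cosh x\le e^{x^2/2}$,
$$\psi'(v)=\frac12\mathbb E\cosh^{-2}(\sqrt v\,G)\ge\frac1{2\sqrt{1+2v}} .$$
Since $\lambda\le1/(4\theta)$, it follows that
$$\mathcal G\ge\psi\Big(\frac\tau2\Big)-\psi\Big(\frac\tau4\Big)-\frac{\theta\tau}4\ge\frac{\tau}{8\sqrt{1+\tau}}-\frac{\theta\tau}4=\frac{1-16\theta^2}{64\theta}\ge\frac\lambda{45}.$$

*Step 5: The case $\theta>1/5$.* Take $\tau=1/8$ and $N=\lceil4/(1-\theta)\rceil$. For $0\le t\le\Delta$, write $W=Z(0)+\xi(t)$ and let $q_j\propto e^{W_j}$ be the slot weights. By Itô's formula,
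$$\mathcal G=\frac12\int_0^\Delta\mathbb E\Big[(1-\theta)\sum_jq_j|a_j|^2-\Big|\sum_jq_ja_j\Big|^2\Big]dt.\tag{14}$$

For the first term, note that for $l\ne j$,
$$\log\mathbb Ee^{W_l-W_j}=\frac\tau2+\frac t2|a_l-a_j|^2+\frac{\theta t}2\big(|a_j|^2-|a_l|^2\big)\le2\tau .$$
Since $1/q_j=\sum_le^{W_l-W_j}$, Jensen's inequality gives $\mathbb Eq_j\ge e^{-2\tau}/N\ge0.77/N$.

For the second term, put $\tilde W_j\doteq W_j-\frac1N\sum_lW_l$ and $\Xi\doteq\sum_je^{\tilde W_j}a_j$. Because $\sum_je^{\tilde W_j}\ge N$, we have $|\sum_jq_ja_j|\le|\Xi|/N$. The vector $\tilde W$ is Gaussian with covariance at most $\frac{3\tau}2I_N$. With $\bar a\doteq\frac1N\sum_la_l$,
$$\mathbb Ee^{\tilde W_j}=e^{\tau(1-1/N)/4}\,e^{r_j},\qquad r_j\doteq\frac t2|a_j-\bar a|^2-\frac{\theta t}2\Big(|a_j|^2-\frac QN\Big).$$
Each of the two parts of the vector $r$ has Euclidean norm at most $tQ/2\le\tau/2$. Hence $|r|\le\tau$, and the vector with entries $e^{r_j}-1$ has norm at most $e^\tau-1$. By (13) and the Cauchy–Schwarz inequality,
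$$|\mathbb E\Xi|\le e^{\tau/4}\big(\sqrt Q+(e^\tau-1)\sqrt Q\big)=e^{5\tau/4}\sqrt Q .$$

Also, $\mathbb Ee^{2\tilde W_j}=(\mathbb Ee^{\tilde W_j})^2e^{\operatorname{Var}\tilde W_j}\le e^{4\tau}$. The Gaussian Poincaré inequality then gives
$$\mathbb E|\Xi-\mathbb E\Xi|^2\le\frac{3\tau}2\sum_j|a_j|^2\,\mathbb Ee^{2\tilde W_j}\le\frac{3\tau}2e^{4\tau}Q .$$
Altogether, $\mathbb E|\Xi|^2\le(e^{5/16}+\frac3{16}e^{1/2})Q\le1.7\,Q$.

Finally, put $x\doteq1/(N(1-\theta))$, which lies in $[1/5,1/4]$. Substituting both estimates into (14) and using $\lambda\le\frac54(1-\theta)^2$,
$$\mathcal G\ge\frac{(1-\theta)^2}{16}\big(0.77x-1.7x^2\big)\ge\frac{0.086}{16}(1-\theta)^2\ge\frac{\lambda}{250}.\qquad\square$$

**Remarks**: Suppose a growth target requires information rate $R>0$. With one-byte orders, no schedule of frequency below $R/6$ reaches the target, and frequency $250R$ comes arbitrarily close to it or exceeds it. These constants have not been optimized, but they hold for every market (2) and every such target. With exact orders, the lower limit is $R/(2d)$. For one stock and cash, $d=1$, so formula (1) gives the required scheduled frequency up to absolute constants, however precise the orders are.

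The proof also covers the transaction costs of [8], in which each update costs a fraction $1-e^{-\varepsilon}$ of wealth. For $d\ge1$, the best net growth over schedules lies between the explicit values $\Lambda(250\varepsilon)$ and $\Lambda(\varepsilon/(2d))$.

**Example: Dependence on the Number of Factors**: The factor $2d$ cannot be replaced by anything smaller than $d$. Take $\nu=0$ and $\sigma=I_m$, so that $d=m-1$. Equal weights $K$ are optimal, with premium $\gamma=d/(2m)$, and Theorem 1 gives
$$g^*(R)=\gamma-\gamma^2/R+o(1/R).$$
At time $t$ after a reset to equal weights, (3) shows that the expected loss of growth is $\frac12\mathbb E|\pi-K|^2=td/(2m^2)+o(t)$. Resetting at frequency $f$ therefore earns
$$\gamma-\gamma^2/(df)+o(1/f).$$
In this market, each exact update is asymptotically worth $d$ nats.

## VI. CONCLUSION AND FUTURE WORK

For long-only trading in geometric Brownian markets, we found the exact trade-off between Kelly growth and feedback, together with a linear controller which attains it. Sufficient attractiveness turned out to be the zero-price member of a family of exact tests for when feedback is not worth buying. The same trade-off determines, up to absolute constants, how often a bettor with one-byte orders and a fixed schedule must trade.

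Two problems are left open. The first is to find the best constants in Theorem 4. The second concerns predictable returns. A limited channel must then carry both forecasts, as in Kelly's original problem, and corrections of drifted weights, as here. It would be of interest to know how its capacity should be divided between the two.

## REFERENCES

[1] J. L. Kelly, "A New Interpretation of Information Rate," *Bell System Technical Journal*, vol. 35, pp. 917–926, 1956.

[2] C. H. Hsieh, B. R. Barmish and J. A. Gubner, "At What Frequency Should the Kelly Bettor Bet?" *Proceedings of the American Control Conference*, pp. 5485–5490, 2018.

[3] C. H. Hsieh, J. A. Gubner and B. R. Barmish, "Rebalancing Frequency Considerations for Kelly-Optimal Stock Portfolios in a Control-Theoretic Framework," arXiv:1807.05265, 2018.

[4] C. H. Hsieh, "Necessary and Sufficient Conditions for Frequency-Based Kelly Optimal Portfolio," arXiv:2004.12099, 2020.

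[5] D. Kuhn and D. G. Luenberger, "Analysis of the Rebalancing Frequency in Log-Optimal Portfolio Selection," *Quantitative Finance*, vol. 10, pp. 221–234, 2010.

[6] I. Ekren, R. Liu and J. Muhle-Karbe, "Optimal Rebalancing Frequencies for Multidimensional Portfolios," arXiv:1510.05097, 2015.

[7] M. Ando and M. Fukasawa, "When to Efficiently Rebalance a Portfolio," arXiv:2308.08745, 2023.

[8] A. J. Morton and S. R. Pliska, "Optimal Portfolio Management with Fixed Transaction Costs," *Mathematical Finance*, vol. 5, pp. 337–356, 1995.

[9] A. R. Barron and T. M. Cover, "A Bound on the Financial Value of Information," *IEEE Transactions on Information Theory*, vol. 34, pp. 1097–1100, 1988.

[10] H. H. Permuter, Y.-H. Kim and T. Weissman, "Interpretations of Directed Information in Portfolio Theory, Data Compression, and Hypothesis Testing," arXiv:0912.4872, 2009.

[11] S. Tatikonda, A. Sahai and S. Mitter, "Stochastic Linear Control over a Communication Channel," *IEEE Transactions on Automatic Control*, vol. 49, pp. 1549–1561, 2004.

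[12] V. Kostina and B. Hassibi, "Rate-Cost Tradeoffs in Control," arXiv:1612.02126, 2016.

[13] C. A. Sims, "Implications of Rational Inattention," *Journal of Monetary Economics*, vol. 50, pp. 665–690, 2003.

[14] N. Guo and V. Kostina, "Optimal Causal Rate-Constrained Sampling of the Wiener Process," arXiv:1909.01317, 2019.

[15] E. U. Atay, V. Chandrasekaran and V. Kostina, "Rate-Cost Tradeoffs in Nonlinear Control," arXiv:2604.20369, 2026.

[16] S. K. Mitter and N. J. Newton, "Information and Entropy Flow in the Kalman–Bucy Filter," *Journal of Statistical Physics*, vol. 118, pp. 145–176, 2005.

[17] S. Pal and T.-K. L. Wong, "Multiplicative Schrödinger Problem and the Dirichlet Transport," *Probability Theory and Related Fields*, vol. 178, pp. 613–654, 2020.

[18] S. Campbell and T.-K. L. Wong, "A Mathematical Study of the Excess Growth Rate," arXiv:2510.25740, 2025.

[19] C. T. Li and A. El Gamal, "Strong Functional Representation Lemma and Applications to Coding Theorems," *IEEE Transactions on Information Theory*, vol. 64, 2018; arXiv:1701.02827.

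[20] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[21] R. Fernholz and B. Shay, "Stochastic Portfolio Theory and Stock Market Equilibrium," *Journal of Finance*, vol. 37, pp. 615–624, 1982.

[22] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[23] T. T. Kadota, M. Zakai and J. Ziv, "Mutual Information of the White Gaussian Channel With and Without Feedback," *IEEE Transactions on Information Theory*, vol. 17, pp. 368–371, 1971.
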